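# On the Second-Order Energy-Distortion-Delay Tradeoff at Low Energy Under Additive White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blocks of $k$ i.i.d. unit-variance samples are sent over an additive white Gaussian noise channel with unlimited bandwidth and no feedback. Every block has energy-to-noise ratio at most $k\gamma$, where $\gamma\to0$ and $k\gamma\to\infty$. For a Gaussian source, the least mean square error over all codes is shown to be $1-\gamma+\Omega(\kappa)\gamma^2+o(\gamma^2)$, where $\kappa=\lim k\gamma^2/\ln(1/\gamma)$. The explicit function $\Omega$ falls from the uncoded value $1$ to the Shannon value $1/2$. No code improves on the uncoded coefficient until $k$ reaches $8\gamma^{-2}\ln(1/\gamma)$, and this threshold is sharp. For a uniform source, the same law holds as long as $k\gamma^3\ln^2(1/\gamma)\to0$, although its Shannon coefficient is $3/10$. That coefficient is attained once $k\gamma^3/\ln(1/\gamma)\to\infty$.

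**Index Terms**—Delay, energy-distortion tradeoff, hybrid digital-analog coding, joint source-channel coding, uncoded transmission.

## I. Introduction

Suppose a sensor reports its readings over an additive white Gaussian noise (AWGN) channel on which bandwidth is free and energy is scarce. It can send each reading at once, or wait for $k$ readings and encode them jointly. Let $D_k(\gamma)$ be the least mean square error (MSE) per sample when the energy-to-noise ratio (ENR) per sample is $\gamma$. How long must the sensor wait before coding pays off?

At zero delay and high ENR, the MSE decays with exponent $1/6$ [2]. Sevinç and Tuncel [1] asked for the next term of this expansion. They bounded it for Gaussian and uniform sources, using an optimized quantizer followed by orthogonal signaling. Lev and Khina [3] gained a further polynomial factor with analog pulse position modulation. At infinite delay, the MSE of a unit-variance Gaussian source is $e^{-\gamma}$ [4].

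Less is known between these extremes. For the probability of excess distortion, second-order expansions as $k\to\infty$ were obtained in [5], [6]. Converses for the expected distortion are harder, because channel fluctuations may average out. Kochman, Ordentlich and Polyanskiy [7] proved one for a binary source and channel.

Here we ask the second-order question of [1] at low ENR, and let the delay vary. Uncoded transmission gives $1/(1+\gamma)=1-\gamma+\gamma^2+\cdots$, whereas $e^{-\gamma}=1-\gamma+\gamma^2/2+\cdots$. The benefit of coding therefore first appears in the coefficient of $\gamma^2$.

Our main result determines this coefficient. As in [1], the energy constraint is imposed on every source realization. Let $\gamma\to0$ with $k\gamma\to\infty$ and $k\gamma^2/\ln(1/\gamma)\to\kappa\in[0,\infty]$. For a Gaussian source we prove that

$$
D_k(\gamma)=1-\gamma+\Omega(\kappa)\gamma^2+o(\gamma^2), \tag{1}
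$$

where

$$
\Omega(\kappa)=\begin{cases}1,&0\le\kappa\le 8,\\[2pt] \dfrac34+\dfrac2\kappa,&8\le\kappa\le16,\\[8pt] \dfrac12+\dfrac2{\sqrt\kappa}-\dfrac2\kappa,&16\le\kappa\le\infty.\end{cases} \tag{2}
$$

Thus, at this order, neither bandwidth nor coding helps until the delay is $8\gamma^{-2}\ln(1/\gamma)$. Beyond that point an optimal scheme keeps a quantizer and orthogonal slots, as in [1], but fills the chosen slot with uncoded samples.

For a uniform source, (1) holds with the same $\Omega$ provided that $k\gamma^3\ln^2(1/\gamma)\to0$. Its Shannon coefficient is $3/10$, which is attained when $k\gamma^3/\ln(1/\gamma)\to\infty$. This source therefore has a second delay scale, equal to $\gamma^{-3}$ up to logarithmic factors.

The main work is the converse. We show that, given the source block, the decoder of any competitive code is nearly linear in the noise, and that this persists down to very small probabilities. We then use analogues of the sphere-packing and straight-line arguments of channel coding [11], although the code need not contain any message.

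Section II gives the model, the scheme and the tools. Sections III and IV treat Gaussian and uniform sources. Section V compares the results with earlier work and derives a consequence for zero delay.

## II. System Model

Let $X\in\mathbb R^k$ have i.i.d. coordinates, either $\mathcal N(0,1)$ or uniform on $[-\sqrt3,\sqrt3]$. The receiver observes

$$
Y=s(X)+W,\qquad W\sim\mathcal N(0,I_N),\qquad |s(x)|^2\le E:=k\gamma\ \text{ for all }x,
$$

where $W$ is independent of $X$. We define $D_k(\gamma)$ as the infimum of $\mathbb E|X-\hat X(Y)|^2/k$ over all finite $N$, measurable encoders $s$ and decoders $\hat X$. Using two codes side by side gives

$$
(k_1+k_2)D_{k_1+k_2}(\gamma)\le k_1D_{k_1}(\gamma)+k_2D_{k_2}(\gamma). \tag{3}
$$

We write

$$
\tau=k\gamma^2=\gamma E,\qquad L=\ln E,\qquad \ell=\ln(1/\gamma).
$$

If $0<\kappa<\infty$, then $L\sim\ell$ and $\tau\sim\kappa L$. All limits are taken as $\gamma\to0$, and no estimate depends on $N$. The symbols $o_P$ and $O_P$ refer to convergence in probability. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ the operator norm. Positive and negative parts are written $U_\pm$, and $s$ often stands for $s(X)$.

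### A. The coding scheme

The first $n$ coordinates of $X$ are quantized to one of $M$ points. The channel is divided into $M$ orthogonal slots of dimension $k'=k-n$. The remaining coordinates $X_a$ are sent as $\sqrt E\,X_a/|X_a|$ in the slot named by the quantizer index. The other slots are left empty.

The receiver picks the slot $\hat\jmath$ whose output $Y_j$ has the largest norm. It outputs the $\hat\jmath$th quantizer point and estimates $X_a$ by $cY_{\hat\jmath}$, where $c=\sqrt E\,\mathbb E|X_a|/(E+k')$. Choosing a wrong slot is the outage event $\mathcal O$.

Hölder's inequality gives $(\mathbb E|X_a|)^2\ge k'^3/\mathbb E|X_a|^4\ge k'-2$. Hence a receiver that is told the correct slot lowers the expected total squared error of $X_a$ by

$$
\frac{E(\mathbb E|X_a|)^2}{E+k'}\ \ge\ E-\frac{E(E+2)}{k'}. \tag{4}
$$

### B. An identity for arbitrary codes

Let $P$ be the law of $(X,Y)$, and let $P_0=\mathcal N(0,I_N)$. Define

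$$
\iota(x,y)=\langle s(x),y\rangle-\tfrac12|s(x)|^2,\qquad \Lambda(y)=\ln\mathbb E\,e^{\iota(X,y)}=\ln\frac{dP_Y}{dP_0}(y).
$$

Given $Y=y$, let $g$ and $m$ be the posterior means of $X$ and $s(X)$. Let $V$ and $S$ be their covariance matrices, and $C$ their $k\times N$ cross-covariance. Differentiation gives

$$
\nabla\Lambda=m,\qquad \nabla^2\Lambda=S\succeq0,\qquad \nabla g=C.
$$

The relative entropy (KL) of the posterior with respect to the prior is $J(y)=\mathbb E[\iota\mid Y=y]-\Lambda(y)$.

We repeatedly use the Donsker–Varadhan (DV) inequality $\mathbb E_Qf\le \mathrm{KL}(Q\|Q')+\ln\mathbb E_{Q'}e^f$. Both sources satisfy

$$
\mathbb E\,e^{\langle v,X\rangle}\le e^{|v|^2/2},\qquad v\in\mathbb R^k. \tag{5}
$$

Averaging (5) over a Gaussian $v$ gives $\mathbb E e^{|\Pi X|^2/4}\le2^{\operatorname{rank}\Pi/2}$ for every orthogonal projection $\Pi$. By DV, every law $\pi$ on $\mathbb R^k$ therefore obeys

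$$
|\mathbb E_\pi X|^2\le2\,\mathrm{KL}(\pi\|P_X),\qquad \mathbb E_\pi|\Pi X|^2\le4\,\mathrm{KL}(\pi\|P_X)+2\operatorname{rank}\Pi. \tag{6}
$$

In particular, $\zeta:=J-|g|^2/2\ge0$. Since $J(y)\le2\sqrt E|y|+E$, all the posterior quantities above grow at most polynomially in $y$. This justifies the Gaussian integrations by parts below.

Finally, put

$$
\xi=\iota(X,Y)-\langle X,g(Y)\rangle+\tfrac12|g(Y)|^2,\qquad G=\mathbb E|g(Y)|^2 .
$$

The best decoder has MSE $1-G/k$. Since $\mathbb E[\xi\mid Y]=\Lambda+\zeta$,

$$
\delta:=\mathbb E|s|^2-G=2\,\mathbb E\xi=2\,\mathbb E\Lambda+2\,\mathbb E\zeta . \tag{7}
$$

The density of $P$ relative to $P_X\otimes P_0$ is $e^{\iota}$. Together with (5), this gives

$$
\mathbb E e^{-\Lambda}=1,\qquad \mathbb E e^{-\xi}\le1 . \tag{8}
$$

Any $U$ with $\mathbb Ee^{-U}\le1$ has $\mathbb EU\ge0$ and $\mathbb EU_-\le1$.

We also need two standard Gaussian inequalities [13]. For a vector field $b$ and a function $\phi$ in the Gaussian Sobolev space,

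$$
\mathbb E\big(\langle W,b\rangle-\operatorname{div}b\big)^2\le\mathbb E|b|^2+\mathbb E\|\nabla b\|^2,\qquad \operatorname{Ent}(\phi^2)\le2\,\mathbb E|\nabla\phi|^2 . \tag{9}
$$

The second is Gross's logarithmic Sobolev inequality, with $\operatorname{Ent}(f)=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$.

## III. Transmission of a Gaussian Source

### A. Choosing the number of slots

Take first $n=0$ and $M=1$. Since $E\to\infty$, (4) gives $D_k\le1-\gamma+\gamma^2+o(\gamma^2)$. This is the upper bound in (1) for $\kappa\le8$.

Now let $8<\kappa<\infty$. Choose $\varrho\in(0,1]$ and $r$ with

$$
0<r<\frac{\kappa}{4(1+\varrho)}-\frac1\varrho . \tag{10}
$$

Fix $\alpha\in(0,1)$. Let $e_1,\dots,e_a$ be the normalized indicator vectors of $a$ disjoint sets of $b$ coordinates each, and let $\mu=\mathbb E\max_i\langle X,e_i\rangle$. By the central limit theorem, $a$ and then $b$ can be fixed so large that $\mu^2\ge2(1-\alpha)\ln a$.

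Reproducing these $ab$ coordinates by $\mu e_i$, with $i$ the maximizer, lowers their expected squared error by $\mu^2$. We use $\lfloor rL/\ln a\rfloor$ copies of this quantizer. Then $n=O(L)$ and $M\le e^{rL}$, and the total reduction is at least $2(1-\alpha)rL-O(1)$.

To bound the outage probability, let $T=\frac\gamma2(|Y_j|^2-k')$ for the occupied slot, and let $T_0$ be the same statistic for an empty slot. For fixed $t$, the chi-square generating function gives

$$
\ln\mathbb Ee^{tT_0}=\tfrac14t^2\tau+o(1),\qquad \ln\mathbb Ee^{tT}=\tfrac14t^2\tau+\tfrac12t\tau+o(1).
$$

Gallager's bound [10] with $t=1/(1+\varrho)$ yields

$$
\Pr[\mathcal O]\le\big(M\,\mathbb Ee^{tT_0}\big)^\varrho\,\mathbb Ee^{-\varrho tT}\le\exp\Big(\varrho rL-\frac{\varrho\tau}{4(1+\varrho)}+o(1)\Big).
$$

By (10), this is at most $E^{-1-\eta}$ for some fixed $\eta>0$.

Since $c\le\sqrt{E/k'}$ and $\ln M=O(L)$, Gaussian concentration shows that $\max_jc|\langle X_a,Y_j\rangle|$ and $\max_jc^2|Y_j|^2$ have $p$-norm $O(E)$ for every fixed $p$. The same is then true of the change in total squared error caused by a wrong slot. By Hölder's inequality, outage costs $O(E)\Pr[\mathcal O]^{1-1/p}$, which is $o(1)$ for large $p$. Therefore

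$$
k(1-D_k)\ge E-\tau+2(1-\alpha)rL-o(\tau).
$$

For $\kappa\le16$, take $\varrho=1$, which permits $r\uparrow\kappa/8-1$. For $\kappa\ge16$, take $\varrho=2/(\sqrt\kappa-2)$, which permits $r\uparrow(\sqrt\kappa/2-1)^2$. In both cases $1-2r/\kappa\to\Omega(\kappa)$. Letting $\alpha\to0$ gives the upper bound in (1).

For $\kappa=\infty$, cut the block into nearly equal pieces with a large finite value of $\kappa$ and use (3). This whole subsection applies to both sources.

### B. Competitive codes are linear in the noise

For the converse, let $0<\kappa<\infty$ and consider encoders with

$$
G\ge E-E^{3/5},\qquad \delta\le\tau . \tag{11}
$$

We shall bound both terms on the right of (7).

Apart from (5), only two properties of the source are needed. First, the Gaussian rate-distortion function gives $\mathbb EJ=I(X;Y)\ge-\frac k2\ln(1-G/k)$, so that

$$
\mathbb E\zeta\ge\tau/4-o(\tau). \tag{12}
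$$

Second, for every $\alpha>0$ there is a constant $c_\alpha$ such that, for all $y$ and all $0\preceq B\preceq I$,

$$
\mathbb E\Big[\big|(X-g)^{\mathsf T}B(X-g)-\operatorname{tr}B\big|\ \Big|\ Y=y\Big]\le\alpha\operatorname{tr}B+c_\alpha(\zeta(y)+1). \tag{13}
$$

Indeed, $\zeta(y)$ is the relative entropy of the posterior with respect to $\mathcal N(g,I)$. For standard Gaussian $Z$ and $0<t\le1/4$, we have $\mathbb Ee^{t|Z^{\mathsf T}BZ-\operatorname{tr}B|}\le2e^{2t^2\operatorname{tr}B}$. Now (13) follows from DV.

**Lemma 1.** *Assume only (11), $E\to\infty$ and $\tau\ge1$. For either source, there are $k\times N$ matrices $A_x$ with $\|A_x\|_{\rm op}\le2$ such that each of*

$$
\mathbb E|m|^2,\qquad \big|\mathbb E|s|^2-\mathbb E\|C\|^2\big|,\qquad \mathbb E\|C-A_X\|^2,\qquad \mathbb E|g-A_XW|^2
$$

*is $O(\tau L\sqrt E)$.*

*Proof.* Let $U$ be $\Lambda$ or $\xi$. By (7) and (8), $\mathbb E|U|=O(\tau)$. Also $\mathbb EU^2\le E^{O(1)}$. This follows from (8), from $\Lambda\le\mathbb E[\iota\mid Y]$, and from $\mathbb E|g|^4\le\mathbb E|X|^4\le3k^2\le3E^4$.

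Split according to whether $|\langle s,W\rangle|\le L\sqrt E$, and apply Cauchy–Schwarz on the complement, whose probability is at most $2e^{-L^2/2}$. This gives $\mathbb E[\langle s,W\rangle U]=O(\tau L\sqrt E)$. Integration by parts in $W$ gives

$$
\mathbb E[\langle s,W\rangle\Lambda]=\mathbb E\langle s,m\rangle=\mathbb E|m|^2,
$$

$$
\mathbb E[\langle s,W\rangle\xi]=\mathbb E\big[|s|^2-(X-g)^{\mathsf T}Cs\big]=\mathbb E|s|^2-\mathbb E\|C\|^2 .
$$

This proves the first two estimates.

Given $Y$, draw $X^*$ from the posterior, independently of $X$. Compare the law of $(X,X^*,Y)$ with the law under which $X$ and $X^*$ are independent and $Y=s(X)+s(X^*)+W$. The log-likelihood ratio is $\langle s(X),s(X^*)\rangle-\Lambda(Y)$. By data processing,

$$
I(X;X^*)\le\mathbb E|m|^2-\mathbb E\Lambda=O(\tau L\sqrt E). \tag{14}
$$

For each $x$, expand $g(s(x)+W)$ in Hermite polynomials of $W$. Let $w_n$ be the squared norm of the part of degree $n$, averaged over $x$. The linear part is $A^0_xW$, where $A_x^0=\mathbb E[C\mid X=x]$. The constant part is $\mathbb E[X^*\mid X=x]$, so (6) gives $w_0\le2I(X;X^*)$. Since $\sum w_n=G$ and $\sum nw_n=\mathbb E\|C\|^2$,

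$$
\sum_{n\ge2}nw_n\le2\big(\mathbb E\|C\|^2-G+w_0\big)=O(\tau L\sqrt E).
$$

The left side equals $\mathbb E\|C-A_X^0\|^2$, and $\mathbb E|g-A_X^0W|^2=w_0+\sum_{n\ge2}w_n$. The last two estimates thus hold for $A^0_x$.

Let $\Pi_x$ project onto the left singular vectors of $A_x^0$ with singular value above $2$. By Bessel's inequality, Jensen's inequality and (6),

$$
\|\Pi_xA_x^0\|^2\le\mathbb E\big[|\Pi_xX^*|^2\mid X=x\big]\le4\,\mathrm{KL}(P_{X^*|X=x}\|P_X)+\tfrac12\|\Pi_xA^0_x\|^2 .
$$

Hence $\mathbb E\|\Pi_XA_X^0\|^2\le8I(X;X^*)$, and we may take $A_x=(I-\Pi_x)A_x^0$. ∎

Since $|g|^2\le2J\le E+2\mathbb E[|\langle s,W\rangle|\mid Y]+2\Lambda_-$, we have $\mathbb E(|g|^2-E)_+=O(\sqrt E)$. By (11), $\mathbb E\big||g|^2-E\big|=O(E^{3/5})$. The triangle inequality, applied conditionally on $X$, and Lemma 1 now give $\mathbb E(\|A_X\|-\sqrt E)^2=O(E^{3/5})$. Consequently, the set

$$
\mathcal X=\Big\{x:\ \mathbb E\big[\|C-A_x\|^2+|g-A_xW|^2\ \big|\ X=x\big]+(\|A_x\|-\sqrt E)^2\le E^{2/3}\Big\}
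$$

has probability $1-o(1)$.

The matrices $A_x$ also describe the encoder.

**Lemma 2.** *Uniformly over deterministic matrices $0\preceq K\preceq2\gamma I$,*

$$
\mathbb E\big|s^{\mathsf T}Ks-\operatorname{tr}(KA_X^{\mathsf T}A_X)\big|=o(\tau).
$$

*Proof.* Let $\hat A(Y)$ be the matrix of operator norm at most $2$ that is nearest to $C(Y)$ in Hilbert–Schmidt norm. Both $\|\hat A-C\|$ and $\|\hat A-A_X\|$ are at most $\|C-A_X\|$. Put $Z=X-g$. By (13) and $\mathbb E\zeta=O(L)$,

$$
\mathbb E\big|Z^{\mathsf T}\hat AB\hat A^{\mathsf T}Z-\operatorname{tr}(\hat AB\hat A^{\mathsf T})\big|=o(E) \tag{15}
$$

uniformly over $0\preceq B\preceq I$. The case $B=I$ and Lemma 1 give

$$
\mathbb E|s-\hat A^{\mathsf T}Z|^2=\mathbb E|s|^2-\mathbb E\|C\|^2+\mathbb E\|C-\hat A\|^2+o(E)=o(E).
$$

By Cauchy–Schwarz, we may therefore replace $\hat A^{\mathsf T}Z$ by $s$ in (15), and $\hat A$ by $A_X$ in the trace. Take $B=K/(2\gamma)$. ∎

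### C. Linearity fails only rarely

Markov's inequality and Lemma 1 control departures from linearity only down to probability about $E^{-1/2}$. The constants in (2) require probability about $E^{-1}$.

**Lemma 3.** *Fix $0<\epsilon<1/20$, and let*

$$
\mathcal B_\epsilon=\big\{(x,y):\ x\in\mathcal X,\ \ |g(y)-A_x(y-s(x))|^2+\zeta(y)>E^{1-\epsilon}\big\}.
$$

*Then $P(\mathcal B_\epsilon)\le E^{-1+5\epsilon}$ for small $\gamma$.*

*Proof.* Put $\rho=1-E^{-2\epsilon}$ and $\omega=E^{1-2\epsilon}$. Write $W=\sqrt\rho\,W_1+\sqrt{1-\rho}\,W_2$ with independent standard Gaussian $W_1,W_2$, and let $\bar Y=s+\sqrt\rho\,W_1$. Define

$$
F(\bar Y)=\mathbb E[g(Y)\mid\bar Y],\qquad \sigma^2=\mathbb E[|g-F|^2\mid\bar Y],
$$

$$
\xi_1=\mathbb E[\xi\mid X,W_1]=\iota(X,\bar Y)-\langle X,F\rangle+\tfrac12|F|^2+\tfrac12\sigma^2 .
$$

Both $\xi_+$ and $(\xi_1)_+$ have mean $O(L)$. For any $\mathbb R^k$-valued function $v$ of $(\bar Y,W_2)$, put

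$$
\bar\xi_v=\iota(X,\bar Y)/\rho-\langle X,v\rangle+\tfrac12|v|^2 .
$$

The density of $\bar Y$ given $X$, relative to $\mathcal N(0,\rho I)$, is $e^{\iota/\rho}$. As in (8), it follows that $\mathbb Ee^{-\bar\xi_v}\le1$.

*Step 1: a gradient bound.* For $v=F/\rho$ we have

$$
\sigma^2=\frac{1-\rho}\rho|F|^2+2(\xi_1-\rho\bar\xi_v).
$$

Bessel's inequality in $W_2$ gives $\sigma^2\ge(1-\rho)\|\nabla F\|^2$. Hence

$$
\rho\|\nabla F\|^2\le|F|^2+U_1,\qquad U_1\ge0,\quad \mathbb EU_1=O(LE^{2\epsilon}). \tag{16}
$$

Fix $x\in\mathcal X$. Put $\tilde A=\sqrt\rho A_x$ and $u(w)=F(s(x)+\sqrt\rho\,w)-\tilde Aw$. By Jensen's inequality, $\mathbb E[|u(W_1)|^2+\|\nabla u(W_1)\|^2]\le E^{2/3}$. Expanding both squares in (16) gives

$$
\|\nabla u\|^2\le|u|^2+U_1+\Delta,\qquad \Delta=\langle w,b\rangle-\operatorname{div}b,\qquad b=\tilde A^{\mathsf T}(2u+\tilde Aw).
$$

By (9) and $\|\tilde A\|_{\rm op}\le2$, we have $\mathbb E\Delta^2=O(E)$. Using $\Delta\le\omega+\Delta^2/\omega$, we obtain

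$$
\|\nabla u\|^2\le|u|^2+\omega+U_2,\qquad U_2\ge0,\quad \mathbb E[U_2\mathbf 1_{\mathcal X}(X)]=O(LE^{2\epsilon}).
$$

*Step 2: the tail of $u$.* The function $f=\frac12\ln(1+|u|^2/\omega)$ satisfies $|\nabla f|^2\le1+U_2/\omega$. Let

$$
p_j=\Pr[f(W_1)>j\mid X=x],\qquad \eta(x)=\mathbb E[U_2\mid X=x]/\omega .
$$

Markov's inequality gives $p_1\le E^{-1/5}$. For $\phi=\min\{(f-j)_+,1\}$, Jensen's inequality gives $\operatorname{Ent}(\phi^2)\ge p_{j+1}\ln(1/p_j)$. By (9), for $j\ge1$,

$$
p_{j+1}\le\frac{10}L\big(p_j+\eta(x)\big).
$$

For $L\ge20$, induction yields $p_j\le(10/L)^{j-1}+\eta(x)$. Take $j=\lfloor\epsilon L/4\rfloor$, for which the first term is eventually below $E^{-2}$. Averaging over $x$ gives

$$
\Pr\big[X\in\mathcal X,\ |u|^2>E^{1-3\epsilon/2}\big]=O(LE^{-1+4\epsilon}).
$$

*Step 3: from $F$ to $g$.* For $v=(g+F)/2$, the parallelogram identity gives

$$
\tfrac18|g-F|^2\le\tfrac12(\xi+\xi_1)-\bar\xi_v+\frac{1-\rho}\rho\,\iota(X,\bar Y)-\tfrac12\sqrt{1-\rho}\,\langle s,W_2\rangle .
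$$

The last two terms sum to at most $\omega$, except with probability $O(E^{-2})$. The rest has positive part with mean $O(L)$. Therefore

$$
\Pr\big[|g-F|^2>E^{1-3\epsilon/2}\big]=O(LE^{-1+2\epsilon}).
$$

On $\mathcal X$, Gaussian concentration gives $(1-\rho)|A_XW_2|^2\le9\omega$, except with probability $O(E^{-2})$. Also $\Pr[\zeta>\frac12E^{1-\epsilon}]=O(LE^{-1+\epsilon})$. The lemma follows from

$$
g-A_XW=(g-F)+u-\sqrt{1-\rho}\,A_XW_2 . \qquad∎
$$

Lemma 3 will be used in the following form. For any law $Q\ll P$,

$$
Q\Big(\mathcal B_\epsilon\cap\Big\{\ln\frac{dQ}{dP}\le(1-6\epsilon)L\Big\}\Big)\le E^{-\epsilon}. \tag{17}
$$

### D. Shrinking the noise

We now weaken the noise in the directions to which the decoder responds. For $x\in\mathcal X$, obtain $K_x$ from $A_x^{\mathsf T}A_x$ by replacing each eigenvalue $z$ with $\min\{z,\beta\}$. Here $\beta$ is the largest number in $[0,2\gamma]$ for which $\operatorname{tr}(K_xA_x^{\mathsf T}A_x)\le\tau$.

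At most $k$ eigenvalues are nonzero, and $z\min\{z,2\gamma\}\ge2\gamma z-\gamma^2$. Hence the trace is at least $\min\{\tau,\,2\gamma\|A_x\|^2-\tau\}$. Uniformly on $\mathcal X$,

$$
0\preceq K_x\preceq A_x^{\mathsf T}A_x,\qquad \|K_x\|_{\rm op}\le2\gamma,\qquad \|K_x\|^2\le\tau,\qquad \operatorname{tr}(K_xA_x^{\mathsf T}A_x)=\tau-o(\tau). \tag{18}
$$

Let $\mathcal U\subset\mathcal X$ have probability bounded away from zero. For $0\le\theta\le1/2$, let $Q_\theta$ be the law under which $X$ is conditioned on $\mathcal U$ and

$$
Y=s(X)+(I-\theta K_X)^{1/2}W .
$$

Write $\mathbb E_\theta$ for its expectation. Its log-likelihood ratio is

$$
\lambda_\theta:=\ln\frac{dQ_\theta}{dP}=-\ln P_X(\mathcal U)-\frac\theta2W^{\mathsf T}K_XW-\frac12\ln\det(I-\theta K_X).
$$

Given $X$, this has mean at most $\theta^2\tau/4+O(1)$ and variance $O(\tau)$. Therefore

$$
\mathbb E_\theta\big(\lambda_\theta-\theta^2\tau/4\big)_+=O(\sqrt L). \tag{19}
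$$

**Lemma 4.** *For fixed $\theta\in(0,1/2]$ with $\theta^2\kappa<4$,*

$$
\mathbb E_\theta\Lambda\le\mathbb E[\Lambda\mid X\in\mathcal U]-\theta\tau/2+o(L),\qquad \mathbb E_\theta\big(\Lambda+\theta^2\tau/4\big)_-=o(L). \tag{20}
$$

*Proof.* By (8), $\mathbb E_\theta e^{-\Lambda-\lambda_\theta}\le1$. With (19), this proves the second estimate.

All bounds below are uniform in $t\in[0,\theta]$. Choose $\epsilon$ so small that $\theta^2\kappa/4<1-6\epsilon$. Then (17) and (19) give $Q_t(\mathcal B_\epsilon)=o(1)$.

Write $A=A_X$, $K=K_X$ and $w=Y-s$. We claim that

$$
\mathbb E_t\big[|g-Aw|^2+\zeta\big]=o(E). \tag{21}
$$

Only $\mathcal B_\epsilon$ needs attention. The integrand is at most $4J+2|Aw|^2$, and $\mathbb E_t|Aw|^4=O(E^2)$. Under $P$,

$$
\mathbb Ee^{J/2}\le\mathbb Ee^{(\iota-\Lambda)/2}\le\big(\mathbb Ee^\iota\,\mathbb Ee^{-\Lambda}\big)^{1/2}\le e^{E/2}.
$$

Hence DV gives $\mathbb E_t(J-E)_+=O(L)$. These bounds and $Q_t(\mathcal B_\epsilon)=o(1)$ prove (21).

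For a fixed matrix $A$, the posterior covariance of $s(X)-A^{\mathsf T}X$ is positive semidefinite. Thus, at every $y$,

$$
\operatorname{tr}(KS)\ge2\operatorname{tr}(KA^{\mathsf T}C)-\operatorname{tr}(AKA^{\mathsf T}V).
$$

Integration by parts and (21) give

$$
\mathbb E_t\operatorname{tr}\big(KA^{\mathsf T}(C-A)\big)=\mathbb E_t\big\langle AK(I-tK)^{-1}w,\ g-Aw\big\rangle=O(\gamma\sqrt E)\cdot o(\sqrt E)=o(\tau).
$$

Applying (13) with $B=AKA^{\mathsf T}/(8\gamma)$, and then (21), gives $\mathbb E_t\operatorname{tr}(AKA^{\mathsf T}V)\le\tau+o(\tau)$. By (18), $\mathbb E_t\operatorname{tr}(KS)\ge\tau-o(\tau)$. It remains to integrate the heat equation

$$
\frac d{dt}\mathbb E_t\Lambda=-\tfrac12\mathbb E_t\operatorname{tr}(KS)
$$

from $0$ to $\theta$. ∎

Take $\mathcal U=\mathcal X$ and recall that $\mathbb E\Lambda_-\le1$. Lemma 4 gives $\mathbb E\Lambda\ge(\theta/2-\theta^2/4)\tau-o(L)$. Letting $\theta\uparrow2/\sqrt\kappa$, we obtain

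$$
\mathbb E\Lambda\ge(\sqrt\kappa-1)L-o(L),\qquad\kappa\ge16 . \tag{22}
$$

### E. Superposing two transmissions

For $\kappa<16$ a second argument is needed. We build one output that could have come from either of two independent source blocks. If $\Lambda$ is too small, the two blocks are forced to have nearly the same matrix $A_x$.

**Lemma 5.** *If $0<\kappa<16$, then $\mathbb E\Lambda\ge\min\{\tau/4,\ \tau/8+L\}-o(L)$.*

*Proof.* Fix $\alpha\in(0,1)$, and let

$$
\mathcal U=\big\{x\in\mathcal X:\ \mathbb E[\Lambda\mid X=x]\le\min\{\tau/4,\tau/8+L\}-\alpha L\big\}.
$$

Since $\mathbb E\Lambda_-\le1$, it suffices to show that $P_X(\mathcal U)\to0$. Suppose instead that it stays bounded away from zero along a subsequence. Fix $\epsilon=\alpha/21$.

*Step 1: the superposition.* Let $\nu$ be the output law of $Q_{1/2}$, and put $t=(1-\alpha/2)L-\tau/8$. By (20), for small $\gamma$,

$$
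\mathbb E_\nu(\Lambda+\tau/16)_+\le t+\tau/16-\alpha L/3 .
$$

In particular, $0<t+\tau/16\le L$. Markov's inequality gives $\nu(\Lambda\le t)\ge\alpha/3$. We also have $\mathbb E_\nu|\Lambda|=O(L)$.

Draw $X,X'$ independently from $P_X(\cdot\mid\mathcal U)$, and draw one independent noise vector $W$. Unprimed and primed symbols refer to $X$ and $X'$. Put $R=(I-K/2)^{1/2}$, $R'=(I-K'/2)^{1/2}$, and

$$
Z=s+RW,\qquad Z'=s'+R'W,\qquad \tilde Y=Z+Z'-W .
$$

Both $Z$ and $Z'$ have law $\nu$, and they are i.i.d. given $W$. By Jensen's inequality,

$$
\Pr[\Lambda(Z)\le t,\ \Lambda(Z')\le t]\ge\alpha^2/9 . \tag{23}
$$

*Step 2: the decoder stays linear.* We show that

$$
\Pr\big[(X,\tilde Y)\in\mathcal B_\epsilon,\ \Lambda(Z')\le t\big]\to0 . \tag{24}
$$

First consider $s+RZ'$ in place of $\tilde Y$. Since $Z'$ is independent of $X$, the log-likelihood ratio of the law of $(X,s+RZ')$ with respect to $P$ is

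$$
-\ln P_X(\mathcal U)+\Lambda(Z')+\ln\frac{d\nu}{dP_Y}(Z')-\tfrac14Z'^{\mathsf T}KZ'-\tfrac12\ln\det(I-K/2). \tag{25}
$$

We have $\mathbb E_{1/2}\big[e^{-\lambda_{1/2}}\,d\nu/dP_Y\big]\le1$. By (19), the third term in (25) is therefore at most $\tau/16+o_P(L)$.

By (18), the last two terms sum to at most

$$
\tau/16-\tfrac14\big(Z'^{\mathsf T}KZ'-\operatorname{tr}K\big)+o(1).
$$

Given $(X,X')$, the expression in parentheses has variance $O(\tau)$ and mean $s'^{\mathsf T}Ks'-\frac12\operatorname{tr}(KK')$. Apply Lemma 2 to $X'$, conditionally on $X$, and use $K'\preceq A'^{\mathsf T}A'$. This shows that the mean is at least $-o_P(\tau)$.

On $\{\Lambda(Z')\le t+1\}$, the quantity (25) is thus at most $(1-\alpha/2)L+o_P(L)$. By (17),

$$
\Pr\big[(X,s+RZ')\in\mathcal B_\epsilon,\ \Lambda(Z')\le t+1\big]\to0 . \tag{26}
$$

Next, observe that

$$
\tilde Y=s+R(Z'+h),\qquad h=(R^{-1}-I)\big(s'+(R'-I)W\big).
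$$

Let $0\le a\le E^{1/4}$. Given $(X,X')$, both $Z'+ah$ and $Z'$ are Gaussian, with covariance eigenvalues tending to $1$. Their means differ by $O(a\gamma\sqrt E)=o(1)$. Their covariances differ by $O(a\gamma\sqrt\tau)=o(1)$ in Hilbert–Schmidt norm. By Pinsker's inequality, the laws of $(X,Z'+ah)$ and $(X,Z')$ are within $o(1)$ in total variation.

In particular, $\Lambda(Z'+ah)=O_P(L)$. Convexity of $\Lambda$, used with $a=E^{1/4}$, gives

$$
\Lambda(Z'+h)-\Lambda(Z')\le\frac{\Lambda(Z'+ah)-\Lambda(Z')}a=o_P(1).
$$

The total variation estimate with $a=1$ lets us replace $Z'$ by $Z'+h$ in (26). Together, these two facts prove (24). By symmetry, (24) also holds with $(X',Z)$ in place of $(X,Z')$.

*Step 3: a common matrix.* By (23) and (24), with probability at least $\alpha^2/9-o(1)$, neither $(X,\tilde Y)$ nor $(X',\tilde Y)$ lies in $\mathcal B_\epsilon$. On that event,

$$
\big|A(\tilde Y-s)-A'(\tilde Y-s')\big|^2\le4E^{1-\epsilon}.
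$$

Given $(X,X')$, this vector is a constant plus $HW$, where $H=(A-A')(R+R'-I)$. Its squared norm has mean at least $\|H\|^2\ge\|A-A'\|^2/4$. Since $\|H\|_{\rm op}\le4$, the variance is at most $64$ times the mean. Chebyshev's inequality therefore gives

$$
\Pr\big[\|A-A'\|^2\le32E^{1-\epsilon}\big]\ge\alpha^2/9-o(1).
$$

Hence there are a point $x_0\in\mathcal U$ and a set $\mathcal U_0\subset\mathcal U$, of probability bounded away from zero, such that $\|A_x-A_{x_0}\|^2\le32E^{1-\epsilon}$ on $\mathcal U_0$.

Return to the law $P$, and put $T=\frac12(Y^{\mathsf T}K_{x_0}Y-\operatorname{tr}K_{x_0})$. Lemma 2 and (18) give

$$
\mathbb E[T\mid X\in\mathcal U_0]=\tau/2+o(\tau),\qquad \mathbb Ee^{T-\Lambda}=\mathbb E_{P_0}e^T\le e^{\tau/4+o(1)} .
$$

Jensen's inequality on $\mathcal U_0$ yields $\mathbb E[\Lambda\mid X\in\mathcal U_0]\ge\tau/4-o(L)$. This contradicts $\mathcal U_0\subset\mathcal U$. ∎

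### F. The resulting tradeoff

Insert (12), (22) and Lemma 5 into (7). Since $\Omega\le1$, the assumption $\delta\le\tau$ can now be dropped. For $0<\kappa<\infty$, we have shown that

$$
G\ge E-E^{3/5}\quad\Longrightarrow\quad \mathbb E|s|^2-G\ge\big(\Omega(\kappa)-o(1)\big)\tau . \tag{27}
$$

If the hypothesis fails, then $E-G>\tau$ for small $\gamma$. In either case, $1-G/k\ge1-\gamma+\Omega(\kappa)\gamma^2-o(\gamma^2)$.

If $\kappa=0$, repeat the code until the combined block has $\kappa=1$, and use (3). If $\kappa=\infty$, use Shannon's bound $D_k\ge e^{-\gamma}$. With Section III-A, we arrive at the following.

**Theorem 1.** *For the Gaussian source, let $\gamma\to0$, $k\gamma\to\infty$ and $k\gamma^2/\ln(1/\gamma)\to\kappa\in[0,\infty]$. Then (1) holds, with $\Omega$ given by (2). The lower bound does not require $k\gamma\to\infty$.*

## IV. Transmission of a Uniform Source

To reuse Section III, we must re-establish (12) and (13). Define

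$$
\psi(t)=\frac{t^2}2-\ln\frac{\sinh(\sqrt3t)}{\sqrt3t}.
$$

Comparing power series shows that $\psi(t)>0$ for $t\ne0$, which gives (5). The logarithm grows only linearly, so for each $\eta>0$,

$$
\inf_{|t|\ge\eta}\frac{\psi(t)}{1+t^2}>0 . \tag{28}
$$

*Proof of (13).* Let $\pi$ be the posterior at $y$. Let $\pi'$ be the product law with density proportional to $e^{\langle g,x\rangle}$ relative to $P_X$, and let $g'$ be its mean. Then

$$
\zeta=\mathrm{KL}(\pi\|\pi')+\sum_i\psi(g_i).
$$

Hoeffding's lemma and DV give $|g-g'|^2\le6\zeta$. The coordinate variances of $\pi'$ lie in $[0,3]$ and tend to $1$ as $g_i\to0$. By (28), all but $O_\alpha(\zeta)$ of them are within $\alpha$ of $1$. Thus $H=(X-g')^{\mathsf T}B(X-g')$ satisfies

$$
|\mathbb E_{\pi'}H-\operatorname{tr}B|\le\alpha\operatorname{tr}B+O_\alpha(\zeta).
$$

The Hanson–Wright inequality [14] for independent bounded coordinates gives an absolute constant $c_0$ such that, for $0\preceq B\preceq I$,

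$$
\mathbb E_{\pi'}e^{t|H-\mathbb E_{\pi'}H|}\le c_0e^{c_0t^2\operatorname{tr}B},\qquad 0<t\le1/c_0 .
$$

By DV with small $t$, we get $\mathbb E_\pi|H-\operatorname{tr}B|\le2\alpha\operatorname{tr}B+O_\alpha(\zeta+1)$. Replacing $g'$ by $g$ changes $H$ by at most $\alpha H+(1+1/\alpha)|g-g'|^2$. Since $\alpha$ is arbitrary, (13) follows.

*Proof of (12).* Put

$$
\chi(t)=\frac{t^2}2-\ln\mathbb E\exp\Big(tX_1-\frac\gamma2(X_1^2-1)\Big).
$$

Apply DV to the posterior with the test function $\langle g,x\rangle-\frac\gamma2(|x|^2-k)$, and average over $Y$. This gives $\mathbb E\zeta\ge\sum_i\mathbb E\chi(g_i)$. Since $X_1$ is symmetric and $\mathbb EX_1^4=9/5$, Taylor expansion near the origin gives

$$
\chi(t)=\gamma^2p(t^2/\gamma)+O\big((t^2+\gamma)^3\big),\qquad p(z)=\frac{z^2}{20}+\frac{2z-1}{10}.
$$

Note that $p(1)=3/20$, whereas $\mathbb Ep(Z_0^2)=1/4$ for $Z_0\sim\mathcal N(0,1)$.

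Fix $0<\alpha<1/20$. Let $q$ agree with $p(z)-\alpha(1+z^2)$ on $[0,z_0]$ and follow its tangent beyond $z_0$. Then $q$ is convex and Lipschitz. For large $z_0$,

$$
q(1)=3/20-2\alpha,\qquad \mathbb Eq(Z_0^2)\ge1/4-5\alpha .
$$

For small $\gamma$, we have $\chi(t)\ge\gamma^2q(t^2/\gamma)$ for all $t$. For $|t|$ below a small fixed $\eta$, this follows from the expansion. For $|t|\ge\eta$, it follows from $\chi\ge\psi-\gamma$ and (28). Hence, for every code and every $k$,

$$
\mathbb E\zeta\ge\gamma^2\sum_{i=1}^k\mathbb E\,q(g_i^2/\gamma). \tag{29}
$$

Now assume (11), $\tau\ge1$ and $k\gamma^3\ell^2\to0$. Then $\tau L\sqrt E=o(E)$, so Lemma 1 gives

$$
\sum_i\mathbb E\big|g_i^2-(A_XW)_i^2\big|=o(E).
$$

Replacing $g_i$ by $(A_XW)_i$ therefore changes the right side of (29) by $o(\tau)$. Given $X$, the variable $(A_XW)_i^2/\gamma$ has the law of $v_iZ_0^2$, where $k^{-1}\sum_i\mathbb Ev_i=\mathbb E\|A_X\|^2/E\to1$. By convexity of $q$,

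$$
\mathbb E\zeta\ge\big(1/4-5\alpha-o(1)\big)\tau .
$$

This proves (12).

Section III now gives (27) for $0<\kappa<\infty$, and (1) for all finite $\kappa$. Suppose that $\kappa=\infty$ and $k\gamma^3\ell^2\to0$. Any code with $G\ge E-\tau$ satisfies (11), so (7) and (12) give $E-G\ge\tau/2-o(\tau)$. Thus (1) holds in this case too.

*Longer blocks.* For any $k$, Jensen's inequality in (29) gives $\mathbb E\zeta\ge\tau q(G/E)$. If $G\ge E-\tau$, then $G/E\to1$, and (7) gives $E-G\ge(3/10-o(1))\tau$. Therefore, uniformly in $k$,

$$
D_k(\gamma)\ge1-\gamma+\tfrac3{10}\gamma^2-o(\gamma^2). \tag{30}
$$

To attain (30), suppose that $k\gamma^3/\ell\to\infty$. Let $U$ be uniform on $\{\pm1\}^k$. Given $U$, let $X$ have density $\prod_i(1+\sqrt d\,x_iU_i)$ relative to $P_X$. The marginal of $X$ is then $P_X$, and

$$
\mathbb E[|X-\sqrt d\,U|^2\mid U]=k(1-d),\qquad I(X;U)=k\Big(\frac d2+\frac{3d^2}{20}+O(d^3)\Big).
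$$

Put $b=b_0\sqrt{E\ell}=o(\tau)$, with $b_0$ a large constant. Choose $M=\lfloor e^{E/2-b}\rfloor$, and choose $d$ so that $I(X;U)=E/2-2b$. Then $d=\gamma-\frac3{10}\gamma^2+o(\gamma^2)$.

Draw $M$ independent copies of $U$. The soft-covering bound [15] states that the mixture of the $M$ conditional laws has expected total variation distance from $P_X$ at most

$$
\Pr[\imath(X;U)>t]+\tfrac12\sqrt{e^t/M}
$$

for every $t$, where $\imath$ is the information density. Take $t=E/2-3b/2$. By Hoeffding's inequality, the bound is $O(\gamma^3)$ when $b_0$ is large. Since the source is bounded, some $M$-point quantizer with points in $\{\pm\sqrt d\}^k$ has MSE at most $1-d+O(\gamma^3)$.

Send its index by orthogonal signaling. For $E/8\le\ln M\le E/2$, the error probability is at most $2\exp\big(-\frac12(\sqrt E-\sqrt{2\ln M})^2\big)$, as in [1]. Here this is also $O(\gamma^3)$. We conclude as follows.

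**Theorem 2.** *For the uniform source, let $\gamma\to0$ and $k\gamma\to\infty$.*

*(a) If $k\gamma^2/\ln(1/\gamma)\to\kappa\in[0,\infty]$ and $k\gamma^3\ln^2(1/\gamma)\to0$, then (1) holds with $\Omega$ given by (2).*

*(b) The bound (30) holds for all $k$. It is attained up to $o(\gamma^2)$ if $k\gamma^3/\ln(1/\gamma)\to\infty$.*

We do not determine the coefficient in the polylogarithmic window between (a) and (b).

## V. Comparison with Prior Work

Quantization followed by orthogonal signaling attains the optimal exponent at high ENR [1], [2]. At low ENR, reliable digital transmission needs a long delay. Suppose that $\tau\ge1$ and $k\gamma^3\ell^2\to0$, and that a code for either source has MSE at most $1-\gamma+\gamma^2$. Lemma 1 gives $\mathbb E|s-m|^2=(1-o(1))E$, so the channel input cannot be decoded with vanishing error probability. Throughout this range, every scheme that decodes its channel input reliably is therefore worse than uncoded transmission.

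Zero-delay mappings are often studied under a constraint on the average energy, as in [16]. Let $\bar D(\gamma)$ be the least MSE with $k=1$, unlimited bandwidth and $\mathbb E|s(X)|^2\le\gamma$. Our converse determines its second-order term as well.

**Corollary.** *For both sources, $\bar D(\gamma)=1-\gamma+\gamma^2+o(\gamma^2)$ as $\gamma\to0$.*

*Proof.* Linear transmission achieves $1/(1+\gamma)$. Conversely, take a code with MSE $D\le1-\gamma+\gamma^2$. Clip its decoder to $[-\ell,\ell]$, and replace $s(x)$ by $0$ whenever $|s(x)|^2>8\ell^2$. Let the new code have average energy $\gamma'$ and MSE $D'$.

The event $|X|>\ell$ contributes $o(\gamma^2)$ to $D'$. On its complement, clipping cannot increase the error, and the squared error is at most $4\ell^2$. With (7), this gives

$$
1-\gamma'\le D'\le D+\tfrac12(\gamma-\gamma')+o(\gamma^2).
$$

Hence $\gamma-\gamma'=O(\gamma^2)$ and $\gamma'-1+D'\le\gamma-1+D+o(\gamma^2)$.

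Apply the new code separately to $k=\lceil\ell\gamma^{-2}\rceil$ samples. By Bernstein's inequality, the total energy exceeds $E':=k\gamma+(k\gamma)^{0.55}$ with probability smaller than every power of $\gamma$. Send zero in that event. This changes the expected total squared error by $o(1)$.

The resulting block code obeys the energy constraint $E'$ for every realization, has $\kappa=1$, and satisfies

$$
G\ge E'-(E')^{3/5},\qquad \mathbb E|s|^2-G\le k(\gamma-1+D)+o(k\gamma^2).
$$

By (27), $\gamma-1+D\ge\gamma^2-o(\gamma^2)$. ∎

The expansions in [5], [6] concern a fixed probability of excess distortion, and the converse in [7] concerns a fixed binary channel. They do not cover the joint limit considered here. For the Gaussian source, Shannon's converse gives the coefficient $1/2$ at every delay. Theorem 1 shows that the true coefficient is strictly larger for every finite $\kappa$.

Several ingredients have precedents. Hybrid digital-analog coding is classical; see [8]. The closest construction we know is the spectrum replication of Weinberger and Merhav [9]. There a quantizer index selects a band, the band is detected noncoherently, and it carries a modulated residual. They use this construction to prove a converse for band-limited scalar modulation. Testing a code against a less noisy channel, as in Lemma 3, is in the spirit of [7], [12]. The second posterior sample in Lemma 1 is the replica device of statistical physics [17].

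Finally, the two nonconstant branches of (2) correspond to the two branches of the reliability function for orthogonal signals [10]. The slot energies form a channel that carries up to $\tau/4$ nats, and an outage costs order $E$ in total squared error. The slot index is therefore sent at the largest rate whose error probability is about $1/E$. In their stated ranges, Theorems 1 and 2(a) show that no code does better at order $\gamma^2$.

## References

[1] C. Sevinç and E. Tuncel, "On asymptotic analysis of zero-delay energy-distortion tradeoff under additive white Gaussian noise," arXiv:1712.10218.

[2] M. V. Burnashev, "On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise," *Probl. Inf. Transm.*, vol. 21, no. 4, pp. 247–257, 1985.

[3] O. Lev and A. Khina, "Energy-limited joint source–channel coding via analog pulse position modulation," arXiv:2109.00910.

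[4] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor, and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," arXiv:1209.1317.

[6] V. Kostina, Y. Polyanskiy, and S. Verdú, "Joint source-channel coding with feedback," arXiv:1501.07640.

[7] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[8] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation–estimation under bandwidth constraints," arXiv:1606.06576.

[10] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

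[11] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, vol. 10, 1967.

[12] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[15] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] E. Akyol, K. B. Viswanatha, K. Rose, and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.
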